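# LEXICOGRAPHICAL SEPARATION OF FINITELY MANY SETS IN $R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that $k\ge2$ non-empty subsets of $R^n$, whose convex hulls have no common point, can be separated lexicographically by $k$ linear operators with sum zero and with at most $n+(n-1)+\dots+(n-q+2)$ rows, where $q=\min\{k,n+1\}$. The same operators, suitably ordered, have ranks at most $n,n,n-1,\dots,1,0,\dots$. For each $n$ and $k$, a single family attains all these bounds. We give applications to closed convex sets, to the non-positive orthant, and to the Borel choice of separators for analytic families of sets.

## §0. Introduction

This paper extends the lexicographical separation theorem from two subsets of $R^n$ to any finite number of subsets, and determines exactly how many rows the separating matrices need in the worst case.

Martínez-Legaz [7] separated a convex set lexicographically from an outside point. Martínez-Legaz and Singer [8] did the same for two sets with disjoint convex hulls, by a matrix with $n$ rows (theorem 1.1 below). Later work has treated convex sets with convex complements [10], the separation of a set from a point by a prescribed number of rows [11], and two sets in an arbitrary vector space [5], [15]; see also [12] for continuous functionals.

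For $k$ sets, the theorems of Dubovitskii–Milyutin type [4], [17] give linear functionals with sum zero. Without further assumptions, these functionals do not certify that the intersection is empty. A certificate is obtained by applying [7] in the quotient of $(R^n)^k$ by its diagonal. It has $(k-1)n$ rows, or $n\min\{k-1,n\}$ rows if Helly's theorem is used first. The related bound of [6], for facial reduction over a product of closed convex cones, also adds one term for each factor.

We shall show that the exact worst-case number of rows is
$$N(n,k)=\sum_{j=0}^{k-2}\max\{n-j,0\}. \tag{0.1}$$
This equals $n$ for $k=2$ and $n(n+1)/2$ for $k\ge n+1$. It is smaller than the preceding bound whenever $n\ge2$ and $k\ge3$. The operators can be given, at the same time, a triangular form which refines Helly's theorem (theorem 2.1). Neither the number of rows nor the resulting ranks can be lowered (theorem 3.1). The exact number of rows is also found when the sets lie in prescribed flats with a common point. We have not found these results in the literature.

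As applications, we obtain the optimal number of rows for closed convex sets, when $n\ge 2$ (theorem 4.1), and for $k$ sets and the non-positive orthant (theorem 4.2). Lastly, for analytic families of sets we prove that separators can be chosen as Borel functions of the parameter (theorem 4.3). This includes the recent hyperplane selection theorem of Clerico [2].

Our construction is a form of the facial reduction of Borwein and Wolkowicz [1], in which the choice of a maximal reducing step is also customary (see e.g. [16]). The new points are the way the steps are counted, their combination with Helly's theorem, and the extremal families.

## §1. Preliminaries. Separation by one row

Throughout, $n\ge1$ and, except in theorem 4.2, $k\ge2$. For $x,y\in R^r$ we write $x<_Ly$ if $y-x\neq0$ and its first non-zero component is positive. A *flat* is a non-empty affine subspace. A *hemispace* is a convex set with convex complement. We denote by $\operatorname{co}G$ the convex hull of $G$, by $e_1,\dots,e_n$ the unit vectors, and by $D$ the diagonal $\{(y,\dots,y)\mid y\in R^n\}$ of $(R^n)^k$.

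A *separator of length $r$* of non-empty sets $G_1,\dots,G_k\subseteq R^n$ is a $k$-tuple of linear operators $v_i:R^n\to R^r$ such that
$$\sum_{i=1}^kv_i=0,\qquad \sum_{i=1}^kv_i(y_i)<_L0\qquad(y_1\in G_1,\dots,y_k\in G_k). \tag{1.1}$$
Its *rows* are those of the $r\times kn$ matrix $(v_1\ \dots\ v_k)$. Property (1.1) is preserved by a common translation of the sets. It is also preserved by adding to a row a combination of the preceding rows, by multiplying a row by a positive number, and by deleting or inserting zero rows.

We call the separator *triangular* if, for some permutation $\pi$ of $\{1,\dots,k\}$ and some orthonormal basis $b_1,\dots,b_n$ of $R^n$,
$$v_{\pi(j)}(b_s)=0\qquad(1\le s\le\min\{j-2,n\}). \tag{1.2}$$
In that case
$$\operatorname{rank}v_{\pi(j)}\le\min\{n,\max\{n-j+2,0\}\}\qquad(j=1,\dots,k). \tag{1.3}$$

The theorem to be extended is the following.

**Theorem 1.1** ([8], part of theorem 2.1). *Two sets $G_1,G_2\subseteq R^n$ have disjoint convex hulls if and only if some orthogonal matrix $v$ satisfies $v(y_1)<_Lv(y_2)$ for all $y_1\in G_1$, $y_2\in G_2$.*

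We shall use Helly's theorem [3] in this form: if finitely many convex subsets of a flat of dimension $\ell$ have no common point, then some $\ell+1$ or fewer of them have no common point. We shall also use an elementary fact:

(A) An affine function which vanishes on the non-empty common zero set of finitely many affine functions is a linear combination of them.

For the rest of this section, let $A_1,\dots,A_k$ be flats in $R^n$ with $L=\bigcap A_i\ne\emptyset$, and let $F_i\subseteq A_i$ be non-empty convex sets. A *cut* of the system $(F_i,A_i)$ is a $k$-tuple $f=(f_i)$ of affine functions on $R^n$ such that
$$\sum_if_i=0,\qquad f_i\le0\ \text{ on }F_i\quad(i=1,\dots,k),$$
and such that
$$L_f=\{y\in L\mid f_1(y)=\dots=f_k(y)=0\}\ne\emptyset.$$
Its *support* is the set of those $i$ for which $f_i$ does not vanish identically on $A_i$.

**Lemma 1.1.** *If $\bigcap F_i=\emptyset$, there is a cut with non-empty support.*

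**Proof.** We begin with the classical product argument. Put $A=\prod A_i$ and $F=\prod F_i$. Since $A$ meets $D$, the set $A+D$ is a linear subspace. Its convex subset $F+D$ does not contain $0$. Hence there is a linear functional $\varphi(y_1,\dots,y_k)=\sum\varphi_i(y_i)$ which is non-positive on $F+D$ and not identically zero on $A+D$. It vanishes on $D$, so $\sum\varphi_i=0$, and it is not constant on $A$.

Since $\sum\sup\varphi_i(F_i)\le0$, we can choose $\gamma_i\ge\sup\varphi_i(F_i)$ with $\sum\gamma_i=0$. The functions $f_i=\varphi_i-\gamma_i$ have sum zero, $f_i\le0$ on $F_i$, and some $f_i$ is not constant on $A_i$.

The polyhedral convex function $\max_if_i$ is non-negative, so it attains its minimum $\varepsilon\ge0$ over $L$ at a point $p$. If $\varepsilon=0$, then all $f_i(p)=0$, and $f$ is the required cut.

Let $\varepsilon>0$. The optimality condition at $p$ gives $\lambda_i\ge0$ with sum $1$, non-zero only when $f_i(p)=\varepsilon$, such that $\sum\lambda_if_i$ is constant on $L$. By (A),
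$$\sum_i\lambda_i(f_i-\varepsilon)=\sum_ih_i,$$
with $h_i$ affine and zero on $A_i$. The functions $f_i'=\lambda_i(f_i-\varepsilon)-h_i$ have sum zero and vanish at $p$. Moreover $f_i'\le-\lambda_i\varepsilon$ on $F_i$. Thus they form a cut with non-empty support. ∎

**Lemma 1.2.** *Let $f$ be a cut whose support $S$ is maximal for inclusion, and let $i\notin S$. If an affine function $g$ is non-positive on $F_i$ and zero on $L_f$, then it is zero on $A_i$.*

**Proof.** By (A), $g=\sum_j\mu_jf_j+\sum_jh_j$, with $\mu_j\in R$ and $h_j$ affine and zero on $A_j$. Take $\mu>\max_j\mu_j$ and put
$$f_j'=(\mu-\mu_j)f_j-h_j\quad(j\ne i),\qquad f_i'=(\mu-\mu_i)f_i-h_i+g.$$
These functions have sum zero and vanish on $L_f$, and $f_j'\le0$ on $F_j$. So $f'$ is a cut, and its support contains $S$. Since $f_i'=g$ on $A_i$, the maximality of $S$ gives the conclusion. ∎

## §2. Separation of $k$ sets

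**Theorem 2.1.** *For non-empty sets $G_1,\dots,G_k\subseteq R^n$, the following are equivalent:*

1°. $\bigcap_{i=1}^k\operatorname{co}G_i=\emptyset$.

2°. *The sets have a separator.*

3°. *The sets have a triangular separator with orthonormal rows, of length at most $N(n,k)$.*

4°. *There exist hemispaces $H_i\supseteq G_i$ with $\bigcap H_i=\emptyset$, a permutation $\pi$ and an orthonormal basis $b_1,\dots,b_n$, such that*
$$H_{\pi(j)}+Rb_s=H_{\pi(j)}\qquad(1\le s\le\min\{j-2,n\}). \tag{2.1}$$

*Moreover, suppose that 1° holds and $G_i\subseteq A_i$, where the $A_i$ are flats of dimensions $d_1\ge\dots\ge d_k$ whose intersection is non-empty, of dimension $\ell$. Put $q=\min\{k,\ell+1\}$. Then there is a separator of length at most*
$$M=\sum_{j=1}^{q-1}(d_j-j+1)+d_q-\ell. \tag{2.2}$$

**Proof.** 1°⇒3°. In parts a) and b) we work with general flats $A_i$, and so we also prove the last assertion. If all $A_i=R^n$, then $M=N(n,k)$.

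a) *Construction.* Put $C_i=\operatorname{co}G_i$, $A_i^0=A_i$ and $I_{-1}=\{1,\dots,k\}$. Suppose that, for some $t\ge0$, we have flats $A_i^t$ and an index set $I_{t-1}$ such that
$$L^t=\bigcap_{i=1}^kA_i^t\neq\emptyset,\qquad L^t\cap\bigcap_{i\in I_{t-1}}C_i=\emptyset. \tag{2.3}$$
Write $\ell_t=\dim L^t$. If some $C_i\cap A_i^t$ is empty, we stop and put $r=t$.

Otherwise, by Helly's theorem in $L^t$, we choose $I_t\subseteq I_{t-1}$ with
$$|I_t|\le\ell_t+1,\qquad L^t\cap\bigcap_{i\in I_t}C_i=\emptyset. \tag{2.4}$$
Let $F_i^t=C_i\cap A_i^t$ for $i\in I_t$, and $F_i^t=A_i^t$ for $i\notin I_t$. These sets are non-empty and have no common point. Choose a cut $f^{t+1}$ of $(F_i^t,A_i^t)$ with maximal support $S_{t+1}$, and put
$$A_i^{t+1}=\{y\in A_i^t\mid f_i^{t+1}(y)=0\}.$$
Then (2.3) holds for $t+1$.

The dimension of $A_i^t$ falls by one if $i\in S_{t+1}$, and the other flats do not change. By lemma 1.1, $S_{t+1}\ne\emptyset$, so the process stops, with $r\ge1$. Also
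$$S_{t+1}\subseteq I_t, \tag{2.5}$$
because an affine function which is non-positive on a flat and has a zero there vanishes on that flat.

Let $v_i$ be the linear part of $(f_i^1,\dots,f_i^r)^T$. Then $\sum v_i=0$. Since the constant terms cancel, the $t$-th component of $\sum v_i(y_i)$ is $\sum f_i^t(y_i)$.

Given $y_i\in C_i$, let $t$ be the first index for which some $y_i\notin A_i^t$. By the stopping rule, $1\le t\le r$. The components before the $t$-th vanish. Since $y_i\in F_i^{t-1}$ for every $i$, all $f_i^t(y_i)$ are non-positive, and one of them is negative. Thus (1.1) holds.

b) *The length.* We claim that
$$2\le t\le r,\quad \ell_t=\ell_{t-1}\quad\Longrightarrow\quad S_t\subseteq S_{t-1}. \tag{2.6}$$
Suppose that $i\in S_t\setminus S_{t-1}$. Then $A_i^{t-1}=A_i^{t-2}$ and, by (2.5), $F_i^{t-1}=F_i^{t-2}$. The function $f_i^t$ is non-positive on $F_i^{t-2}$ and zero on $L^t=L^{t-1}$. Lemma 1.2, applied to the cut $f^{t-1}$, shows that it is zero on $A_i^{t-1}$. This contradicts $i\in S_t$ and proves (2.6).

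Divide $\{1,\dots,r\}$ into the maximal intervals on which the non-increasing sequence $\ell_t$ is constant. By (2.6), we can assign to each interval an index $i$ which belongs to $S_t$ for all $t$ in that interval. Let $J$ be the set of assigned indices. For $i\in J$, let $\sigma_i$ be the value of $\ell_t$ on the last interval assigned to $i$. The $\sigma_i$ are distinct elements of $\{0,\dots,\ell\}$, so $|J|\le q$.

Each step assigned to $i$ lowers the dimension of the $i$-th flat by one. After the last such step this dimension is still at least $\sigma_i$. Hence
$$r\le\sum_{i\in J}(d_i-\sigma_i)\le\sum_{j=1}^{|J|}(d_j-j+1). \tag{2.7}$$
All $d_j\ge\ell\ge q-1$, so (2.7) gives $r\le M$ when $|J|<q$. It also gives $r\le M$ when $|J|=q=\ell+1$.

There remains the case $|J|=q=k$. Put
$$\omega_t=\sum_{i=1}^k\dim A_i^t-\ell_t .$$
The flat $L^t$ is defined in $L^{t-1}$ by the equations $f_i^t=0$ $(i\in S_t)$, whose sum vanishes on $L^{t-1}$. Therefore $\ell_{t-1}-\ell_t\le|S_t|-1$, that is, $\omega_t\le\omega_{t-1}-1$.

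Let $i_0$ be the index with the largest $\sigma_i$, and let $T$ be the last step assigned to it. Since $\dim A_{i_0}^T\ge\ell_T$,
$$T\le\omega_0-\omega_T\le\sum_{i=1}^kd_i-\ell-\sum_{i\ne i_0}\dim A_i^T .$$
The steps after $T$ are assigned to the indices $i\ne i_0$, and the last interval of each of these indices comes after $T$. Counting as in (2.7), we get
$$r-T\le\sum_{i\ne i_0}(\dim A_i^T-\sigma_i).$$
Adding the two inequalities,
$$r\le\sum_{i=1}^kd_i-\ell-\bigl(0+1+\dots+(k-2)\bigr)=M.$$

c) *The triangular form.* Now let all $A_i=R^n$. Renumber the sets so that each of $I_0\supseteq\dots\supseteq I_{r-1}$ is an initial segment of $\{1,\dots,k\}$. We claim that
$$\dim\bigcap_{i\ge j}A_i^r\ge\min\{j-2,n\}\qquad(3\le j\le k). \tag{2.8}$$
If $j\ge n+2$, then (2.4) and (2.5) give $A_i^r=R^n$ for all $i\ge j$.

Let $j\le n+1$, and let $t$ be the last index with $\ell_t\ge j-1$. If $t=r$, the intersection contains $L^r$ and (2.8) follows. If $t<r$, then $\ell_{t+1}\le j-2$, so (2.4) and (2.5) give $A_i^r=A_i^{t+1}$ for $i\ge j$. The intersection then contains the non-empty flat
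$$\{y\in L^t\mid f_i^{t+1}(y)=0\quad(i\in I_t,\ i\ge j)\}.$$
This flat is defined in $L^t$ by at most $\ell_t+2-j$ equations, so its dimension is at least $j-2$. This proves (2.8).

Each $v_i$ vanishes on the direction space of $A_i^r$. By (2.8), the increasing subspaces $U_j=\bigcap_{i\ge j}\ker v_i$ have dimensions at least $\min\{j-2,n\}$. Choose successively orthonormal vectors $b_s\in U_{s+2}$, for $s\le\min\{k-2,n\}$, and complete them to an orthonormal basis. This gives (1.2).

Finally, apply the Gram–Schmidt process to the rows, deleting any zero rows that arise. This preserves (1.1) and (1.2).

3°⇒2° and 4°⇒1° are immediate.

2°⇒1°. The set $\{x\in R^r\mid x<_L0\}$ is convex, so (1.1) extends to $\operatorname{co}\prod G_i=\prod\operatorname{co}G_i$. A common point $y$ of the convex hulls would give $0=\sum v_i(y)<_L0$.

3°⇒4°. As for the surrogate constraint sets of [9], put
$$H_i=\{y\in R^n\mid v_i(y)\le_Lv_i(g)\text{ for some }g\in G_i\}. \tag{2.9}$$
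This is the union of a chain of convex sets, and its complement is an intersection of convex sets. So $H_i$ is a hemispace. It contains $G_i$ and satisfies $H_i+\ker v_i=H_i$, which gives (2.1). A common point $y$ would give $0=\sum v_i(y)\le_L\sum v_i(g_i)<_L0$ for suitable $g_i\in G_i$. ∎

**Remark 2.1.** a) For $k=2$ we have $v_2=-v_1$, and $\sqrt2\,v_1$ has at most $n$ orthonormal rows. Completing it to an orthogonal matrix, we recover theorem 1.1.

b) For $j\ge n+2$, (2.1) says that $H_{\pi(j)}=R^n$, which is Helly's theorem. Statement 4° adds that, among the remaining sets, the third can be enlarged along a line, the fourth along a plane containing that line, and so on, without creating a common point.

## §3. Optimality of the length and of the ranks

We now show that (2.2) is attained for every arrangement of flats with a common point, unless all of them reduce to that point.

**Theorem 3.1.** *Let $A_1,\dots,A_k$ be flats as in the last part of theorem 2.1, with $d_1\ge1$. There exist non-empty convex sets $G_i\subseteq A_i$, with no common point, such that:*

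a) *Every separator of these sets has length at least $M$.*

b) *If all $A_i=R^n$, every separator has length at least $N(n,k)$ and satisfies*
$$\operatorname{rank}v_1=n,\qquad\operatorname{rank}v_j\ge n-j+2\quad(2\le j\le\min\{k,n+1\}).$$

**Proof.** We may assume that $0\in L=\bigcap A_i$. Choose a basis $a_1,\dots,a_\ell$ of $L$ and linear functionals $\xi_1,\dots,\xi_\ell$ on $R^n$ with $\xi_i(a_j)=\delta_{ij}$. For $j\le q$, let $\eta^j$ be any list of $d_j-\ell$ linear functionals whose common kernel in $A_j$ is $L$. Form the lists
$$\begin{aligned}w_j&=(\xi_j,\dots,\xi_\ell,\ \eta^j,\ -\xi_{j-1})\qquad(1\le j<q),\\ w_q&=(\eta^q,\ -\xi_{q-1},\dots,-\xi_\ell),\end{aligned} \tag{3.1}$$
omitting the undefined entry $-\xi_0$. The entries of $w_j$ are linearly independent on $A_j$. Put
$$\begin{aligned}G_1&=\{y\in A_1\mid w_1(y)<_L0\},\\ G_j&=\{y\in A_j\mid w_j(y)\le_L0\}&&(2\le j\le q),\\ G_j&=A_j&&(j>q).\end{aligned} \tag{3.2}$$

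A common point $y$ of these sets would lie in $L$, so all $\eta^j(y)=0$. If $q\ge2$, the conditions on $w_q$ and $w_{q-1}$ force $\xi_{q-1}(y)=\dots=\xi_\ell(y)=0$. Then, successively for $j=q-2,\dots,1$, the conditions on $w_{j+1}$ and $w_j$ force $\xi_j(y)=0$. So $y=0$. This also holds if $q=1$, since then $\ell=0$. But $0\notin G_1$, so $\bigcap G_j=\emptyset$.

a) Define
$$\tau_q=0,\qquad\tau_{q-1}=d_q-\ell,\qquad\tau_{j-1}=\tau_j+d_j-j+1\quad(1\le j<q),$$
and give the $s$-th entry of $w_j$ the *level* $\tau_j+s$. The last entry of $w_1$ has level $\tau_0=M$. We shall use the following observation:

(B) If $1\le j<q$, every entry of (3.1) which is non-zero at $a_j$ has level greater than $\tau_j$.

Indeed, such an entry is either $\xi_j$ in a list $w_i$ with $i\le j$, where $\tau_i\ge\tau_j$, or $-\xi_j$ in $w_{j+1}$, where its level is $\tau_j+1$.

Let $B_j^t$ be the subspace of $A_j$ on which all entries of $w_j$ of level at most $t$ vanish. For $j>q$ put $B_j^t=A_j$. Suppose that there is a separator of length $r<M$. We show, by induction on $t\le r$, that its first $t$ rows vanish on $\prod_jB_j^t$. For $t=0$ there is nothing to prove.

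Assume the assertion for $t-1$, and let $(\varphi_1,\dots,\varphi_k)$ be the $t$-th row. Let $g_j$ be the first entry of $w_j$ of level at least $t$. Put $g_j=0$ if there is no such entry or if $j>q$. Since $t\le M$, we have $g_1\ne0$. Thus each $G_j\cap B_j^{t-1}$ is non-empty, with closure
$$\{y\in B_j^{t-1}\mid g_j(y)\le0\}.$$
By (1.1) and the induction hypothesis, the $t$-th row is non-positive on the product of these closures. They all contain $0$, so each $\varphi_j$ is non-positive on the $j$-th closure. Hence $\varphi_j=\lambda_jg_j$ on $B_j^{t-1}$, for some $\lambda_j\ge0$.

If $g_j=0$, or if $g_j$ has level $t$, it follows that $\varphi_j$ vanishes on $B_j^t$.

Suppose that $g_j$ has level greater than $t$. The levels in a list are consecutive, so $g_j$ is the first entry of $w_j$ and $\tau_j\ge t$. In particular, $j<q$ and $g_j=\xi_j$. By (B), $a_j\in B_i^{t-1}$ for all $i$. If $g_i(a_j)\ne0$, then (B) shows that $g_i$ also has level greater than $t$. Then $g_i=\xi_i$, whence $i=j$. Consequently
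$$0=\sum_i\varphi_i(a_j)=\sum_i\lambda_ig_i(a_j)=\lambda_j .$$
So $\varphi_j$ vanishes on $B_j^t$ in this case too, and the induction is complete.

Since $r<M$, there is $y_1\in G_1\cap B_1^r$. With $y_2=\dots=y_k=0$ we obtain $\sum v_j(y_j)=0$, contrary to (1.1).

b) Here $\ell=n$, $q\ge2$, the lists $\eta^j$ are empty, and $M=N(n,k)$. We first show that any convex set $H$ strictly containing some $G_j$ $(j\le q)$ meets $\bigcap_{i\ne j}G_i$. Take $y\in H\setminus G_j$.

If $j=1$, then $y=0$ or $-y\in G_1$. So $0\in H$, and $0$ belongs to all the other sets.

If $2\le j\le q$, put
$$z=-(a_1+\dots+a_{j-1})\quad\text{if }j<q,\qquad z=-(a_1+\dots+a_{q-2})-a_n\quad\text{if }j=q.$$
By (3.1), $w_i(z)<_L0$ for $i<j$, $w_i(z)=0$ for $j<i\le q$, and $w_j(z)=(0,\dots,0,1)$. Since $w_j(y)>_L0$, we have $2\varepsilon z-y\in G_j$ for small $\varepsilon>0$. Then $\varepsilon z\in H$, and $\varepsilon z$ belongs to all $G_i$ with $i\ne j$.

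It follows that, for any separator, the sets (2.9) satisfy $H_j=G_j$. Hence $G_j+\ker v_j=G_j$. For $2\le j\le q$ we have $0\in G_j$, so
$$\ker v_j\subseteq G_j\cap(-G_j)=\ker w_j,$$
and the last subspace has dimension $j-2$. If $\ker v_1$ contained some $u\ne0$, then $u$ or $-u$ would lie in $G_1$, giving $0\in G_1$. So $v_1$ has rank $n$. ∎

**Remark 3.1.** For $n=2$ and $k=3$, the sets in b) are
$$\{(\xi_1,\xi_2)<_L0\},\qquad\{(\xi_2,-\xi_1)\le_L0\},\qquad\{\xi_2\ge0\}.$$
They need three rows. Thus the $n$ rows of theorem 1.1 already fail to suffice for three sets in the plane.

## §4. Applications

For closed convex sets, the worst case is that of arbitrary sets in one dimension less.

**Theorem 4.1.** *Let $n\ge2$. Non-empty closed convex sets $G_1,\dots,G_k\subseteq R^n$ with no common point have a separator of length at most $N(n-1,k)$. This number cannot be lowered.*

**Proof.** Suppose first that the sets have no common non-zero recession direction. Then the recession cone of $\prod G_i$ meets $D$ only at $0$, so $\prod G_i+D$ is closed ([14], corollary 9.1.2). Separating this set strictly from $0$, we obtain a separator of length $1$.

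Otherwise, let $u\ne0$ be a common recession direction, and let $P:R^n\to R^{n-1}$ be linear with kernel $Ru$. If $y+\theta_iu\in G_i$ for all $i$, then $y+(\max_i\theta_i)u\in\bigcap G_i$. Hence $\bigcap P(G_i)=\emptyset$. We apply theorem 2.1 in $R^{n-1}$ and compose the operators with $P$.

For optimality, let $G_j\subseteq R^{n-1}$ now be the sets of theorem 3.1 b). We lift them to closed sets by a standard epigraph construction. Each $G_j$ is convex and $\sigma$-compact, so it is a union of non-empty compact convex sets $K_1,K_2,\dots$. Put $h_s=s(1+\max_{y\in K_s}\|y\|)$ and
$$\hat G_j=\Bigl\{\Bigl(\sum_s\lambda_sy_s,\ \theta\Bigr)\ \Bigm|\ y_s\in K_s,\ \lambda_s\ge0,\ \sum_s\lambda_s=1,\ \sum_s\lambda_sh_s\le\theta\Bigr\}\subseteq R^n.$$
This set is convex. To see that it is closed, take a convergent sequence in it and pass to a subsequence along which each $\lambda_s$ and each $y_s$ converges. The bound
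$$\sum_{s\ge m}\lambda_s(1+\|y_s\|)\le\theta/m$$
allows passage to the limit in $\sum\lambda_s$ and in $\sum\lambda_sy_s$. The last defining inequality is preserved by Fatou's lemma.

The mean of an integrable function on $[0,1]$ with values in a finite-dimensional convex set lies in that set ([8], theorem 4.2). Hence $\sum\lambda_sy_s\in G_j$, and $\hat G_j$ projects onto $G_j$. In particular, $\bigcap\hat G_j=\emptyset$.

Let $\hat v_j(y,\theta)=v_j(y)+\theta c_j$ be a separator of the $\hat G_j$, of length $r$. Let $t\le r$ be the largest number such that the first $t$ components of all the $c_j$ vanish. For $y_j\in G_j$, the first $t$ components of $\sum v_j(y_j)$ form a vector $\le_L0$.

Suppose that this vector is zero. Then $t<r$ and, since $\sum c_j=0$, some $c_j$ has a positive $(t+1)$-th component. Letting the corresponding $\theta$ tend to $+\infty$ contradicts (1.1). So the first $t$ rows of the $v_j$ separate the $G_j$, and $r\ge t\ge N(n-1,k)$. ∎

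The next result extends to $k$ sets the separation from the non-positive orthant by a non-negative matrix ([8], theorem 3.1).

**Theorem 4.2.** *For $k\ge1$ and non-empty sets $G_1,\dots,G_k\subseteq R^n$, the following are equivalent:*

1°. $\bigcap_{i=1}^k\operatorname{co}G_i$ *does not meet* $-R^n_+$.

2°. *There exist $r\le N(n,k+1)$ and linear operators $v_i:R^n\to R^r$ such that $v=\sum v_i$ has non-negative entries and $\sum v_i(g_i)>_L0$ for all $g_i\in G_i$.*

*The number $N(n,k+1)$ cannot be lowered.*

**Proof.** 2°⇒1°. A point $y\le0$ of $\bigcap\operatorname{co}G_i$ would satisfy both $v(y)>_L0$ and $v(y)\le0$.

1°⇒2°. Take a shortest separator of $G_1,\dots,G_k,-R^n_+$. By theorem 2.1, its length $r$ is at most $N(n,k+1)$. Writing it as $(-v_1,\dots,-v_k,v)$, we have $v=\sum v_i$ and
$$\sum_iv_i(g_i)-v(y)>_L0\qquad(g_i\in G_i,\ y\le0). \tag{4.1}$$

The sign of $v$ is now obtained as in [8]. By minimality, the first $r-1$ components in (4.1) vanish for some $g_i$ and $y$. Replacing $y$ by $y-\lambda e_j$ and letting $\lambda\to+\infty$, we get $v(e_j)\ge_L0$ for every $j$.

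Add successively to each row a large multiple of the sum of the preceding, already modified, rows. In each column of $v$, either that sum is positive, or the preceding entries vanish and the current entry is non-negative. So we reach $v\ge0$ while preserving (4.1). Taking $y=0$ gives 2°.

For optimality, let $\ell=\min\{k,n\}-1$ and $L=\operatorname{span}\{e_1,\dots,e_\ell\}$. Apply theorem 3.1 to the $k+1$ flats $R^n,\dots,R^n,L$. Then $q=\ell+1\le k$, $G_{k+1}=L$ and $M=N(n,k+1)$. Choose the first entry of $\eta^q$ to be minus the sum of the last $n-\ell$ coordinates, and put $p=-(e_1+\dots+e_\ell)$.

Then $(p+G_q)\cap(-R^n_+)\subseteq L=p+G_{k+1}$, so the sets $p+G_1,\dots,p+G_k$ satisfy 1°. Let $v_i$ be operators as in 2° for these sets. For small $y\in L$ we have $p+y\le0$, so $\sum v_i(p+g_i)>_Lv(p+y)$, that is,
$$\sum_iv_i(g_i)>_Lv(y)\qquad(g_i\in G_i).$$
By positive homogeneity this holds for all $y\in L$. Thus $(-v_1,\dots,-v_k,v)$ separates $G_1,\dots,G_{k+1}$, whence $r\ge M$. ∎

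We end with sets depending on a parameter. We use two facts of effective descriptive set theory [13]. First, a $\Sigma^1_1(z)$ singleton is a $\Delta^1_1(z)$ point. Second, if a $\Pi^1_1(z)$ relation has a $\Delta^1_1(x,z)$ point in its section over each $x$, then it contains the graph of an everywhere defined Borel function ([13], 4D.6).

**Theorem 4.3.** *Let $X$ be a standard Borel space, and let $G_1,\dots,G_k\subseteq X\times R^n$ be analytic sets with non-empty sections $G_i(x)$. If for every $x$ the sections have a separator of a fixed length $r$, then such a separator can be chosen as a Borel function of $x$. In particular, this holds with $r=N(n,k)$ if $\bigcap_i\operatorname{co}G_i(x)=\emptyset$ for every $x$.*

**Proof.** Regard $X$ as a Borel subset of the Baire space. Let $C(x)$ be the orthogonal projection of $\prod G_i(x)$ on $E_0=D^\perp$, and put $C(x)=\emptyset$ for $x\notin X$. For $x\in X$, the separators of length $r$ are the tuples of rows $m_1,\dots,m_r\in E_0$ with
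$$(m_1^Ty,\dots,m_r^Ty)<_L0\qquad(y\in C(x)). \tag{4.2}$$
The relation $y\in C(x)$ is $\Sigma^1_1(z)$ for some $z$, so (4.2) is $\Pi^1_1(z)$. It therefore suffices to find, for each fixed $x$, a $\Delta^1_1(x,z)$ solution.

For $t=1,\dots,r$, let $K_t$ be the closed convex cone generated by $\{0\}\cup(C(x)\cap E_{t-1})$, and put $E_t=K_t\cap(-K_t)$. By induction these sets are $\Sigma^1_1(x,z)$. The orthogonal projection $P_t$ on $E_t$ is the only symmetric idempotent matrix of trace $\dim E_t$ whose columns lie in $E_t$. So it is $\Delta^1_1(x,z)$.

The closed cone $K_t\cap E_t^\perp$ is pointed. Hence the vectors of $E_{t-1}\cap E_t^\perp$ which are negative on its non-zero elements form a non-empty relatively open set. This set contains some $m_t=(P_{t-1}-P_t)a$ with $a$ rational. The vector $m_t$ is $\Delta^1_1(x,z)$, is zero on $E_t$, and is negative on $K_t\setminus E_t$.

Let $(m_t')$ be any solution of (4.2). If its first $t-1$ rows vanish on $E_{t-1}$, then $m_t'$ is non-positive on $K_t$, and so vanishes on $E_t$. Thus all its rows vanish on $E_r$, whence $C(x)\cap E_r=\emptyset$.

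Given $y\in C(x)$, take the first $t$ with $y\notin E_t$. Then $m_s^Ty=0$ for $s<t$, and $m_t^Ty<0$. So $(m_t)$ satisfies (4.2). The last assertion follows from theorem 2.1, after adding zero rows if necessary. ∎

**Remark 4.1.** a) Theorem 4.3 concerns the length only. We do not assert that the Borel separator is triangular.

b) Let $Y\subseteq R^n$ be Borel and let $f:X\times Y\to R$ be upper semi-analytic, each $f(x,\cdot)$ having an affine majorant. Then the subsets
$$G_1(x)=\{(y,1,\theta)\mid y\in Y,\ \theta\le f(x,y)\}\cup\{(0,0,-1)\},\qquad G_2(x)=\{0\}$$
of $R^{n+2}$ have a separator of length $1$. In any such separator the last coefficient of $v_1$ is positive, and division by it gives an affine majorant. Thus the case $k=2$, $r=1$ of theorem 4.3 yields a Borel choice of affine majorants, which is [2], theorem 1.

## REFERENCES

[1] J.M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, J. Math. Anal. Appl. 83:495–530 (1981).

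[2] E. Clerico, Borel selection of dominating hyperplanes, arXiv:2603.19973 (2026).

[3] L. Danzer, B. Grünbaum and V. Klee, Helly's theorem and its relatives, in *Convexity*, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., Providence, 1963, pp. 101–180.

[4] A.Ya. Dubovitskii and A.A. Milyutin, Extremum problems in the presence of restrictions, Zh. Vychisl. Mat. Mat. Fiz. 5:395–453 (1965).

[5] V.V. Gorokhovik, Step-affine functions, halfspaces, and separation of convex sets with applications to convex optimization problems, Proc. Steklov Inst. Math. 313, Suppl. 1 (2021).

[6] B.F. Lourenço, M. Muramatsu and T. Tsuchiya, Facial reduction and partial polyhedrality, SIAM J. Optim. 28:2304–2326 (2018).

[7] J.-E. Martínez-Legaz, Exact quasiconvex conjugation, Z. Oper. Res. 27:257–266 (1983).

[8] J.-E. Martínez-Legaz and I. Singer, Lexicographical separation in $R^n$, in Preprint INCREST 73/1985, Bucharest.

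[9] J.-E. Martínez-Legaz and I. Singer, Surrogate duality for vector optimization, in Preprint INCREST 73/1985, Bucharest.

[10] J.-E. Martínez-Legaz and I. Singer, The structure of hemispaces in $R^n$, Linear Algebra Appl. 110:117–179 (1988).

[11] J.-E. Martínez-Legaz and J. Vicente-Pérez, Lexicographical representation of convex sets, J. Convex Anal. 19:485–496 (2012).

[12] C.E. Moore, Concrete semispaces and lexicographic separation of convex sets, Pacific J. Math. 44:659–670 (1973).

[13] Y.N. Moschovakis, *Descriptive set theory*, 2nd ed., Amer. Math. Soc., Providence, 2009.

[14] R.T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, 1970.

[15] M.S. Scott, Convexity from order: a theory of faces and generalized separation, arXiv:2609.05775 (2026).

[16] S. Sremac, H.J. Woerdeman and H. Wolkowicz, Error bounds and singularity degree in semidefinite programming, arXiv:1908.04357 (2019).

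[17] M. Vlach, A separation theorem for finite families, Comment. Math. Univ. Carolinae 12:655–660 (1971).
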